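# Crawling with Arbitrary Signal Sequences: The Price of a Fluctuating Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A refresh crawler uses limited bandwidth to keep cached web pages up to date. Busa-Fekete et al. (2025) showed how to use noisy change-indicating signals in a Poisson model, and proposed a greedy policy meant to adapt when the bandwidth changes. We determine what such adaptation costs in the worst case. There are $m$ pages, the signal sequence is arbitrary, and the number of crawls per step varies arbitrarily between $R\le m$ and $\rho R$. We assume that the crawler knows $R$, $\rho$ and the current expected staleness of each page. We also assume that staleness is monotone and subadditive, as it is in their model. For every fixed $C>1$, the factor of extra bandwidth that a randomized online crawler needs to keep its expected staleness within $C$ times that of the best offline schedule is
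$$\Theta_C\big(1+\min\{\log(m/R),\ \log^2\rho\}\big).$$
The lower bound holds even for perfect signals. The logarithmic bound is attained by a deterministic policy that is competitive at every step, even through outages. We also show that $1+\varepsilon$ times the bandwidth, for $\varepsilon\le1$, gives ratio $O(\rho/\varepsilon^2)$.

## 1 Introduction

A search engine answers queries from stored copies of web pages, and must keep fetching those pages as they change. Sitemaps and other pings help it decide what to fetch. Neither the pings nor the crawler's resources need be steady. One site update can signal many pages at once, and part of the crawling capacity can disappear without notice. Whatever is stale at that moment then stays stale for longer.

In this paper we ask how much spare capacity makes up for not knowing the future signals and bandwidth.

The classical theory assumes independent Poisson changes and a fixed budget. Cho and Garcia-Molina [7] and Azar et al. [2] found optimal refresh rates in this setting, and later work studied how to learn them [13, 15]. Kolobov et al. [14] added exact change notifications. Busa-Fekete et al. [5] allowed false and missing signals, and found the optimal policy under an average bandwidth constraint. From it they derived a constant-rate policy that always crawls the page of largest *crawl value*. Their simulations show the greedy rule settling at the new level of performance after the bandwidth changes. They give no guarantee for a bandwidth that keeps changing, or for other signal sequences.

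The closest worst-case results concern broadcast scheduling, where one transmission serves all waiting requests for a page. They compare an online algorithm with a slower offline one, following [11]. Edmonds and Pruhs [8] obtained a constant ratio at constant speed, and Im and Moseley [10] did so at speed $1+\varepsilon$. Bansal, Krishnaswamy and Nagarajan [3] obtained a randomized ratio of $O(1/\varepsilon^2)$ for unit-size pages. Bateni et al. [4] studied a related staleness problem in data warehouses.

These broadcast guarantees average over time at a fixed capacity, so they allow occasional bad moments. Such moments are unavoidable at constant speed [12]; see also the discussion in [6]. A drop in bandwidth can prolong exactly those moments, so we need to know how rare they can be made.

For known, monotone and subadditive staleness, we make the following contributions.

1. For every fixed competitive ratio above 1, we find the necessary and sufficient bandwidth up to a constant factor (Theorem 1). For large $m$ it grows as the *square* of the logarithm of the fluctuation $\rho$.
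2. We give two $(1+\delta)$-competitive policies that together attain this bound. The first is randomized and uses only current staleness values, and its bandwidth factor does not depend on $m$ (Theorem 2). The second is deterministic and competitive at every step, and its factor does not depend on $\rho$ (Theorem 3).
3. We give a policy with ratio $1+2\rho s/(s-1)^2$ at any bandwidth factor $s\in(1,2]$. For $s<4/3$ and enough pages, a linear dependence on $\rho$ is necessary (Theorem 5).

Section 2 describes the signals we allow, and Section 3 defines the problem. Section 4 contains the main results. Section 5 treats crawlers with little spare bandwidth, and Section 6 concludes. All proofs are in Appendix A and use no outside results.

## 2 Change-Indicating Signals

In the model of [5], page $i$ has importance $\mu_i$. It has unsignalled changes at rate $\alpha_i$ and emits signals at rate $\gamma_i$, of which a rate $\nu_i$ are false. Suppose it was last crawled at time $a$ and has emitted $n$ signals in $(a,t]$. Its importance times its probability of being stale is then
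$$c_i(a,t)=\mu_i\Big(1-e^{-\alpha_i(t-a)}(\nu_i/\gamma_i)^{n}\Big).$$
Since $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$, every signal sequence gives
$$c_i(a,a)=0,\qquad \max\{c_i(a,u),c_i(u,t)\}\le c_i(a,t)\le c_i(a,u)+c_i(u,t)\quad(a\le u\le t).\tag{1}$$

Property (1) is all we assume. It holds for any cost of the form $\mu_i(1-\prod_{u=a+1}^{t}q_{i,u})$ with $q_{i,u}\in[0,1]$. Signals may therefore be bursty, synchronized across pages, drawn from several sources, or of varying known quality. We speak of *perfect signals* when $c_i(a,t)$ is $\mu_i$ if the page changed in $(a,t]$ and 0 otherwise.

Property (1) does not cover evidence that later lowers an earlier estimate, or arbitrary changes in the importance of individual pages.

## 3 Setup

**Crawling model.** Time runs in steps $t=1,\dots,T$. Let $a_i$ be the last step in which page $i$ was crawled, initially 0. In step $t$ the crawler:

1. learns the bandwidth $R_t$ and the functions $c_i(\cdot,t)$, which satisfy (1);
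2. pays $\sum_i c_i(a_i,t)$;
3. crawls some pages, setting their $a_i$ to $t$.

We call $w_i=c_i(a_i,t)$ the current *staleness* of page $i$, and write $W=\sum_iw_i$.

**Bandwidth.** Positive integers $R\le m$ and $\rho$ are known in advance, and each $R_t$ is an integer in $[R,\rho R]$. We also allow $\rho=\infty$, meaning that each $R_t$ is either 0 or at least $R$.

**Policies.** An online policy has *speed* $s$ if it makes at most $\lceil sR_t\rceil$ crawls in step $t$. It may be randomized, and the input is fixed before its random choices. An *offline schedule* knows the whole input and makes at most $R_t$ crawls in step $t$.

**Objective.** Let ALG be the policy's total payment and OPT the least total payment of an offline schedule. The policy is *$C$-competitive* if $\mathbb E\,\mathrm{ALG}\le C\cdot\mathrm{OPT}$ on every input. For the costs of Section 2 with $\sum_i\mu_i=1$, the payment in a step is the expected fraction of requests that are served stale.

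**The greedy rule.** With fixed parameters, the crawl-value policy of [5] has unbounded ratio at every fixed integer speed $s$, even if $R_t\equiv1$. Take perfect signals and equal change-rate parameters, so that it crawls the most important stale pages first. Let $s$ pages of importance 2 change in every step, and let the others have importance 1 and change only in step 1. The policy never reaches the second group and pays $(m+s)T$, while $\mathrm{OPT}\le2sT+m^2$.

## 4 Policies for a fluctuating bandwidth

Our main result is the following.

**Theorem 1.** *Fix $C>1$. In the setting of Section 3, the least positive integer speed at which a randomized online policy can be $C$-competitive is*
$$\Theta\big(1+\min\{\log(m/R),\ \log^2\rho\}\big),$$
*with constants that depend only on $C$. The same holds if inputs are restricted to perfect signals.*

It follows from Theorems 2–4 below. Both policies divide step $t$ into $\lceil R_t/R\rceil$ *rounds*. A policy that makes at most $s'R$ crawls per round has speed $2s'$.

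### 4.1 Bounded fluctuation

Sampling pages in proportion to their staleness gives too much attention to a few important pages that keep changing. Those pages may go quiet just before the bandwidth drops, exposing a backlog elsewhere. We therefore sample from capped staleness values, at several magnitudes at once.

> **Algorithm 1: Capped sampling** (positive integers $k,L$)
>
> In each round, let $W^\circ$ be the total staleness at its start.
>
> 1. For each of the $L$ numbers $x\in\{2^j:j\in\mathbb Z\}$ with $2^{-L}W^\circ\le x<W^\circ$, take $4(k+3)LR$ successive *samples at scale $x$*. Each uses the current values $w_i$, as follows.
>    - If $W\le(k+3)x$, set $\theta=\infty$. Otherwise choose $\theta$ with $\sum_i\min\{w_i,\theta\}=(k+3)x$.
>    - Crawl one page, choosing $i$ with probability proportional to $\min\{w_i,\theta\}$.
> 2. Crawl the $2(k+3)LR$ stalest pages, or all pages if there are fewer.
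>
> Whenever $W=0$, skip the rest of the round.

**Theorem 2.** *Let $\rho<\infty$ and $0<\delta\le1$. With $k=\lceil8/\delta\rceil$ and $L=\lceil\log_2(36\rho(k+1))\rceil$, Algorithm 1 is $(1+\delta)$-competitive. Its speed is $O(\delta^{-1}\log^2(2\rho/\delta))$.*

The two logarithms have different causes. The policy guards $L$ magnitudes of staleness, because a drop in bandwidth can amplify a small backlog by a factor $\rho$. At each magnitude, a sampling rate proportional to $L$ reduces the frequency of failure to about $2^{-L}$. The proof of the second fact is a layered induction, in the spirit of [1].

### 4.2 Arbitrary fluctuation

When the bandwidth can vanish, every step matters. The next policy works on all time scales in parallel.

> **Algorithm 2: Dyadic lists** (positive integer $k$)
>
> Let $A=2k+6$ and $J=\lceil\log_2(m/R)\rceil$. For each $\ell=0,\dots,J$ in parallel:
>
> 1. Divide the rounds into consecutive blocks of $2^\ell$ rounds.
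> 2. At the start of each block, list the $AR2^\ell$ stalest pages, or all pages if there are fewer.
> 3. Crawl the listed pages during the block, at most $AR$ per round.

**Theorem 3.** *For every $\rho\le\infty$, every offline schedule and every step, Algorithm 2 pays at most $1+12/k$ times what that schedule pays in the same step. Its speed is $O(k(1+\log(m/R)))$.*

In particular, the schedule may be chosen to minimize the payment in that one step.

### 4.3 A matching lower bound

**Theorem 4.** *Let $C\ge1$ and $Q=64\lceil C\rceil$. Let $n$ be a positive integer with $Q^{4n}\le\rho$ and $Q^{7n^2}\le m/R$. No randomized online policy of integer speed $s\le n^2/(16Q)$ is $C$-competitive, even for perfect signals.*

The construction has $n$ bands of pages with geometrically decreasing importance. Each band has $n$ equally important levels that change on different time scales. Keeping one level mostly fresh takes about a $1/Q$ share of the bandwidth. An offline schedule refreshes a band only when it knows that a drop in bandwidth is coming. An online policy has to maintain most of the $n^2$ levels.

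## 5 A scalable policy

With little spare bandwidth we can still obtain a ratio that does not depend on $m$. The next policy adapts the idea of serving only a leading fraction of the backlog, due to Edmonds and Pruhs [9] and used for broadcasting in [3]. Its rank-weighted potential also comes from those works. They order jobs or requests by arrival time. We order pages by staleness, which needs no history and works for all costs satisfying (1).

> **Algorithm 3: Upper-tail sampling** (speed $s>1$)
>
> Let $q=2/(1+s^2)$. In step $t$, repeat $\lceil sR_t\rceil$ times, stopping if $W=0$:
>
> 1. Lay out the pages on $[0,W]$ as intervals of length $w_i$, in increasing order of $w_i$.
> 2. Crawl the page containing a uniformly random point of $[qW,W]$.

**Theorem 5.** *Let $\rho<\infty$ and $1<s\le2$. Algorithm 3 has competitive ratio at most $1+2\rho s/(s-1)^2$. Conversely, if $s<4/3$, $sR$ is an integer and $m\ge2\rho R$, every online policy of speed $s$ has ratio at least $(1-3s/4)^2\rho/2$.*

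For example, at a steady bandwidth, speed 2 gives ratio 5 on every signal sequence.

### 5.1 Special cases of the cost function

**Other staleness measures.** Property (1) holds for the age $t-a$ and for the number of missed changes. It is preserved by nondecreasing concave functions that vanish at 0. Theorems 2 and 3 and the upper bound of Theorem 5 apply to all of these.

**Broadcast scheduling.** If $c_i(a,t)$ counts the requests for page $i$ in $(a,t]$, the total payment is the total waiting time. The same upper bounds therefore hold for broadcasting unit-size pages over a channel of varying capacity.

**Inexact estimates.** Suppose a $C$-competitive policy is run on estimates $\hat c_i$ that satisfy (1) and $c_i/\kappa\le\hat c_i\le\kappa c_i$. Every schedule's payment changes by a factor of at most $\kappa$, so the true ratio is at most $\kappa^2C$.

## 6 Conclusions and future work

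For known, monotone and subadditive staleness, we have found how much extra bandwidth replaces knowledge of future signals and capacity. At any fixed ratio above 1, the factor is of order $1+\min\{\log(m/R),\log^2\rho\}$. It has the same order for noisy signals as for perfect ones.

The results are worst-case and we report no experiments. The constants in Theorems 2–4 are large. The hard inputs are not Poisson, so they do not conflict with the simulations in [5].

Three questions remain open here: the best dependence on $C$, whether a deterministic policy can attain the $\log^2\rho$ bound, and what is possible when signal quality must be learned from crawl outcomes.

## Appendix A: Proofs

For the upper bounds, fix an input and an offline schedule, called the *reference*. Let $o_i$ be the last step in which the reference crawled page $i$, initially 0, and let $g_i=c_i(o_i,t)$. Define the *lag*
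$$b_i=\begin{cases}c_i(a_i,o_i)&\text{if }a_i<o_i,\\0&\text{otherwise.}\end{cases}$$
Write $G=\sum_ig_i$ and $B=\sum_ib_i$. By (1), at every moment,
$$b_i\le w_i\le b_i+g_i.\tag{2}$$
These quantities change in three ways.

- When a new step begins, no lag changes and no $g_i$ decreases.
- When the policy crawls $i$, both $w_i$ and $b_i$ become 0.
- When the reference crawls $i$, $b_i$ rises to $w_i$ and $g_i$ becomes 0.

Let $W_t$ and $G_t$ be the payments of the policy and the reference in step $t$. In Sections A.1 and A.2, we distribute the reference's crawls among the rounds of their step, at most $R$ per round. Within a round, they come before the policy's crawls.

### A.1 Proof of Theorem 2

For a nonnegative vector $v$, let $\operatorname{cut}(v,y)$ be the least number of coordinates whose deletion leaves a sum of at most $y$. It is nondecreasing in $v$ and nonincreasing in $y$. Changing one coordinate changes it by at most 1. Setting a coordinate of a smallest deletion set to 0 lowers it by 1.

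Fix a scale $x$, and for $j=0,\dots,L$ define
$$y_j=(1+j/L)x,\qquad h=\operatorname{cut}(g,kx),\qquad D_j=\operatorname{cut}(b,y_j)-h.$$
Then $D_0\ge\dots\ge D_L$, and all of them start at 0. Only a reference crawl can increase $D_j$, and it does so by at most 2.

**Lemma 1.** *Let $j<L$. If $D_{j+1}>0$ just before a sample at scale $x$, that sample lowers $D_j$ by 1 with conditional probability at least $1/((k+3)L)$.*

*Proof.* Let $S$ be a smallest set with $\sum_{i\notin S}b_i\le y_j$, and put $Z=\sum_{i\in S}\min\{w_i,\theta\}$. Crawling a page of $S$ lowers $D_j$ by 1. The total sampling weight is at most $(k+3)x$, so it suffices to show that $Z\ge x/L$. Let $S'=\{i\in S:w_i>\theta\}$.

Suppose $|S'|\le h$. Since $\operatorname{cut}(b,y_{j+1})>h$, we have $\sum_{i\notin S'}b_i>y_{j+1}$. By (2),
$$Z\ge\sum_{i\in S\setminus S'}b_i>y_{j+1}-y_j=x/L.$$

Suppose instead that $|S'|>h$. Then $\theta$ is finite, the total sampling weight is exactly $(k+3)x$, and $Z\ge h\theta$. By (2) and the definition of $h$,
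$$(k+3)x-Z\le\sum_{i\notin S}\big(b_i+\min\{g_i,\theta\}\big)\le y_j+kx+h\theta\le y_j+kx+Z.$$
Hence $2Z\ge3x-y_j\ge x+x/L\ge2x/L$. ∎

The *checkpoint* of a round is the moment between parts 1 and 2 of Algorithm 1. If the round stops early, it is the end of the round. Let $\tau_j(x)$ be the expected number of rounds with $D_j>2Rj$ at their checkpoint.

**Lemma 2.** *Summing over all integer powers of two,*
$$\sum_x x\,\tau_L(x)\le6\cdot2^{-L}\ \mathbb E\sum_{\text{rounds}}W^\circ.$$

*Proof.* Fix $x$, and let $\sigma(x)$ be the expected number of rounds with $W^\circ>2^Lx$. We first show that, for $j<L$,
$$\tau_{j+1}(x)\le\tfrac12\tau_j(x)+\sigma(x).\tag{3}$$

Consider $\Phi=(D_j-2R(j+1))_+$, which starts at 0. It increases by at most $2R$ per round. It can increase in a round only if $D_j>2Rj$ before that round's reference crawls. Such a round is not the first, and $D_j>2Rj$ also held at the previous checkpoint. The expected total increase of $\Phi$ is therefore at most $2R\tau_j(x)$.

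Call a sample at scale $x$ *critical* if $D_{j+1}>2R(j+1)$ just before it. At that moment $\Phi\ge1$, so by Lemma 1 the sample lowers $\Phi$ by 1 with conditional probability at least $1/((k+3)L)$. The total decrease of $\Phi$ cannot exceed its total increase. Hence the expected number of critical samples is at most $2(k+3)LR\,\tau_j(x)$.

Now take a round with $D_{j+1}>2R(j+1)$ at its checkpoint. There $B>y_{j+1}$, so $W^\circ>x$. Either $W^\circ>2^Lx$, or the round takes $4(k+3)LR$ samples at scale $x$. In the second case all these samples are critical, because the policy's crawls never increase $D_{j+1}$. This proves (3).

Iterating gives $\tau_L(x)\le2^{-L}\tau_0(x)+2\sigma(x)$. Every round counted by $\tau_0(x)$ has $W^\circ>x$. The powers of two below a number $Y$ sum to at most $2Y$, so
$$\sum_xx\,\tau_0(x)\le2\,\mathbb E\sum W^\circ,\qquad \sum_xx\,\sigma(x)\le2\cdot2^{-L}\,\mathbb E\sum W^\circ.$$
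The lemma follows. ∎

**Lemma 3.** *With $B$ and $G$ measured at the end of each round,*
$$\mathbb E\sum_{\text{rounds}}(B-6G/k)_+\le36\cdot2^{-L}\ \mathbb E\sum_{\text{rounds}}W^\circ.$$

*Proof.* We claim that if $G\le kx$ and $D_L\le2RL$ at a checkpoint, then $B\le3x$ at the end of that round.

In this case $h=0$, so some set $S$ of at most $2RL$ pages has total lag at most $2x$ outside it. By (2), the total staleness outside $S$ is at most $(k+2)x$. If part 2 crawls all pages, the claim is immediate. Otherwise at least $2(k+2)RL$ of the pages it crawls lie outside $S$. It crawls the stalest pages, so every page it omits has staleness at most $x/(2RL)$. The lag remaining on $S$ is then at most $x$, which proves the claim.

Consider a round that ends with $B>0$. Let $x$ be the largest power of two with $3x<B$, so that $B\le6x$. Part 2 does not change $G$. By the claim, either $G>kx$, and then $B<6G/k$, or the round is counted by $\tau_L(x)$. The left side of the lemma is thus at most $6\sum_xx\,\tau_L(x)$, and Lemma 2 applies. ∎

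*Proof of Theorem 2.* Take an optimal reference. We have $W_1=G_1$. For $t>1$, let $B$ and $G$ be the values at the end of the last round of step $t-1$. Then $G\le G_t$, and (2) gives
$$W_t\le G_t+B\le(1+6/k)G_t+(B-6G/k)_+.$$
Step $t$ has at most $\rho$ rounds, each with $W^\circ\le W_t$. Lemma 3 therefore gives
$$\mathbb E\,\mathrm{ALG}\le(1+6/k)\,\mathrm{OPT}+36\rho\,2^{-L}\,\mathbb E\,\mathrm{ALG}.$$
Since $36\rho2^{-L}\le1/(k+1)$ and $k\ge8$, the ratio is at most
$$(1+6/k)(1+1/k)\le1+8/k\le1+\delta.$$
A round uses at most $(k+3)(4L^2+2L)R$ crawls, which gives the stated speed. ∎

### A.2 Proof of Theorem 3

Fix a step $t$, and let $N$ be the number of rounds before its payment. If $N=0$, the two payments are equal, so assume $N\ge1$. In this proof $g_i$ denotes the value at that payment. Sort these values as $g_{(1)}\ge g_{(2)}\ge\cdots$, with $g_{(r)}=0$ for $r>m$.

**A chain of blocks.** Let $I_0$ consist of round $N$. For $\ell\ge1$, let $I_\ell$ be the last block of length $2^\ell$ that ends before $I_{\ell-1}$ starts. If there is none, let $I_\ell$ be an empty block at time 0 and stop. Otherwise stop at $\ell=J$. Call the last index $\ell^*$.

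Let $t_\ell$ be the step in which $I_\ell$ starts. Let $\theta_\ell$ be the largest staleness of a page left off its list when the list is made. We set $\theta_\ell=0$ if no page is left off or the block is empty. In particular, $\theta_{\ell^*}=0$.

At most $2^{\ell-1}$ rounds separate $I_\ell$ from $I_{\ell-1}$. By induction, there are at most $3\cdot2^\ell$ rounds from the start of $I_\ell$ through round $N$. For $\ell\ge1$, let $E_\ell$ be the set of pages that the reference crawls in those rounds, and put $E_0=\emptyset$. Then $|E_\ell|\le3R2^\ell$. Every $i\notin E_\ell$ has $o_i\le t_\ell$, and hence $c_i(t_\ell,t)\le g_i$.

At every moment from the end of $I_\ell$ until the payment,
$$w_i\le\theta_\ell+c_i(t_\ell,t)\le\theta_\ell+g_i\qquad(i\notin E_\ell).\tag{4}$$
For a listed page this holds because it has been crawled in step $t_\ell$ or later. For any other page it follows from (1).

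**The thresholds.** Apply (4) at the start of $I_{\ell-1}$. The number of pages with staleness above $\theta_\ell+g_{(kR2^\ell)}$ is at most $(3+k)R2^\ell=AR2^{\ell-1}$. All of them are listed, so
$$\theta_{\ell-1}\le\theta_\ell+g_{(kR2^\ell)},\qquad\text{and hence}\qquad\theta_\ell\le\sum_{j>\ell}g_{(kR2^j)}.$$

**The payment.** For each page $i$, apply (4) at the payment with the largest $\ell\le\ell^*$ such that $i\notin E_\ell$. An index $\ell<\ell^*$ is used by at most $|E_{\ell+1}|\le6R2^\ell$ pages. Therefore
$$W_t-G_t\le6R\sum_{\ell<\ell^*}2^\ell\theta_\ell\le6R\sum_{j\ge1}2^jg_{(kR2^j)}\le\frac{12}{k}\,G_t.$$
The last inequality holds because $kR2^{j-1}g_{(kR2^j)}$ is at most the sum of $g_{(r)}$ over $kR2^{j-1}<r\le kR2^j$, and these ranges are disjoint.

A round uses at most $A(J+1)R$ crawls, which gives the stated speed. ∎

### A.3 Proofs of Theorems 4 and 1

*Proof of Theorem 4.* We construct a random input with perfect signals. A *fast* step has bandwidth $F=Q^{4n}R$, and a *slow* step has bandwidth $R$. Put $U_p=Q^{2np}$ and $x_p=Q^{-p}$.

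**Pages.** There are *bands* $p=1,\dots,n$, each with *levels* $j=0,\dots,n-1$. Level $(p,j)$ has $Q^jU_pF/2$ pages, which share a total importance $x_p$ equally.

Bands $1,\dots,p$ together have at most $Q^nU_pF$ pages. The construction thus uses at most $Q^{2n^2+5n}R\le m$ pages, and any further pages never change. The total importance of all bands is at most $2n/Q$.

**Changes.** Start with $H$ fast steps, called *regular*, where $H$ is any positive multiple of $U_{n+1}$. For band $p$, group the regular steps consecutively as follows:

- a *unit* is $U_p$ steps;
- a *cycle* is $Q^n$ units;
- an *epoch* is $Q^n$ cycles, that is, $U_{p+1}$ steps.

All pages of level $(p,j)$ change in the first regular step, and again after every $Q^{j+1}$ units of band $p$.

**Dips.** In each epoch of each band $p$, select one unit uniformly at random, independently of all other selections. Immediately after it, insert a *$p$-dip*. This consists of a *pause* of $U_p/Q^n$ fast steps, followed by $U_{p+1}/x_p$ slow steps. No page changes during a dip. Dips at the same place are inserted in increasing order of $p$.

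There are $H/U_{p+1}$ dips for band $p$. The total bandwidth of each is
$$U_pF/Q^n+Q^{2n+p}U_pR\le2U_pF/Q^n.\tag{5}$$
All dips together have bandwidth at most $2nHF/Q^{3n}\le HF$. The whole input therefore has bandwidth at most $2HF$, and at most $2H$ fast steps.

**An offline schedule.** Call a cycle *armed* if it contains a selected unit of its band. Call a regular step *free for $p$* if it lies in no armed cycle of a band $p'<p$. A unit of band $p$ consists of whole epochs of each such band. So at least a fraction $1-n/Q^n\ge1/2$ of its steps are free for $p$.

Consider an armed cycle of band $p$, and number its units $0,\dots,Q^n-1$. Let the selected unit have base-$Q$ digits $z_{n-1},\dots,z_0$, each of which is uniformly distributed. For every $j$ with $z_j\ge1$, take the $Q^j$ units whose digit $j$ is $z_j-1$ and whose higher digits agree with those of the selected unit.

These groups of units are disjoint for different $j$. Group $j$ precedes the selected unit and lies in the same change period of level $(p,j)$. Its steps that are free for $p$ have total bandwidth at least $Q^jU_pF/2$. The schedule uses them to crawl all of level $(p,j)$.

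Different bands never use the same step, because each uses only steps that lie in its own armed cycles and are free for it. In addition, during the pause of each $p$-dip the schedule crawls all bands $p'<p$. This is possible because they have at most $Q^nU_{p-1}F=U_pF/Q^n$ pages.

In the slow steps of a $p$-dip, the only stale pages are in levels $(p,j)$ with $z_j=0$ and in bands $p'>p$. Their expected importance is at most
$$\frac{nx_p}{Q}+\frac{2nx_p}{Q}=\frac{3nx_p}{Q}.$$
The $p$-dips contain $H/x_p$ slow steps in total, so all slow steps together cost at most $3n^2H/Q$ in expectation. The fast steps cost at most $2H\cdot2n/Q$. Thus
$$\mathbb E\,\mathrm{OPT}\le7n^2H/Q.\tag{6}$$

**An online policy.** Let $K_p$ be the number of crawls that the policy spends on band $p$, so that $\sum_pK_p\le2sHF$. *Inspect* band $p$ at the end of each of its units, after any dips of bands $p'<p$ inserted there. This is the moment at which a $p$-dip would start. Let $Y$ be the importance of the band's fresh pages at an inspection.

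A page of level $(p,j)$ has importance $2x_p/(Q^jU_pF)$. It is fresh only if it has been crawled since its last change, and one crawl keeps it fresh for at most $Q^{j+1}$ inspections. Hence
$$\sum_{\text{inspections}}Y\le\frac{2Qx_pK_p}{U_pF}.$$

Call a unit *open* if no earlier unit of its epoch was selected. In expectation, at least half of the $H/U_p$ units are open. Condition on the input and the policy's random choices up to the inspection of an open unit. The selected unit is then uniform among this unit and the later units of its epoch. So this unit is selected with conditional probability at least $Q^{-2n}$.

It follows that the stale importance of band $p$, summed over the starts of all $p$-dips, has expectation at least
$$Q^{-2n}\left(\frac{H}{2U_p}\,nx_p-\frac{2Qx_p\,\mathbb EK_p}{U_pF}\right)=\frac{x_p}{U_{p+1}}\left(\frac{nH}{2}-\frac{2Q\,\mathbb EK_p}{F}\right).$$

Each page of band $p$ has importance at most $2x_p/(U_pF)$. By (5), the importance that the policy refreshes in this band during one $p$-dip is at most $4sx_p/Q^n\le nx_p/8$. There are $H/U_{p+1}$ such dips, each with $U_{p+1}/x_p$ slow steps. The expected payment in these slow steps is therefore at least
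$$\frac{3nH}{8}-\frac{2Q\,\mathbb EK_p}{F}.$$
Summing over $p$ and using $s\le n^2/(16Q)$ gives
$$\mathbb E\,\mathrm{ALG}\ge\frac{3n^2H}{8}-4QsH\ge\frac{n^2H}{8}.$$

Together with (6) and $Q\ge64C$, this yields $\mathbb E[\mathrm{ALG}-C\cdot\mathrm{OPT}]\ge n^2H/64$. Some fixed input therefore violates $C$-competitiveness. Since $H$ can be arbitrarily large, allowing an additive constant would not help. ∎

*Proof of Theorem 1.* For the upper bound, put $\delta=\min\{1,C-1\}$. Use Theorem 3 with $k=\lceil12/\delta\rceil$, or Theorem 2 if $\rho$ is finite and that theorem needs less speed.

For the lower bound, put $Q=64\lceil C\rceil$ and
$$z=\min\Big\{\tfrac14\log_Q\rho,\ \sqrt{\tfrac17\log_Q(m/R)}\Big\}.$$
If $z\ge1$, Theorem 4 with $n=\lfloor z\rfloor\ge z/2$ shows that the speed must exceed $z^2/(64Q)$. If $z<1$, the claimed bound is a constant depending on $C$, and the speed is at least 1. ∎

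### A.4 Proof of Theorem 5

**Upper bound.** Take an optimal reference, and let it make all its crawls first in each step. Use the potential
$$\Psi=\sum_{i\le j}\min\{b_i,b_j\}.$$
A reference crawl raises $\Psi$ by at most the value of $B$ just after it. A policy crawl of page $i$ lowers $\Psi$ by $\sum_j\min\{b_i,b_j\}$.

Consider one crawl of Algorithm 3. Define $f(u)=b_i/w_i\in[0,1]$ on the interval of page $i$, and let $\bar f(u)=\int_0^uf$. If page $j$ is laid out no later than page $i$, then $b_j\le w_j\le w_i$, so $\min\{b_i,b_j\}\ge(b_i/w_i)b_j$. Drawing the point $u$ therefore lowers $\Psi$ by at least $f(u)\bar f(u)$. The expected decrease is at least
$$\frac{\bar f(W)^2-\bar f(qW)^2}{2(1-q)W}\ge\frac{B^2-q^2W^2}{2(1-q)W}\ge\frac{2(sB-W)}{s^2-1}\ge\frac{2B}{s+1}-\frac{2G}{s^2-1}.\tag{7}$$
The second inequality uses $B^2\ge2sqBW-s^2q^2W^2$ and $q=2/(1+s^2)$. The third uses (2). The decrease is also nonnegative, and the final bound holds trivially for a crawl skipped because $W=0$.

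Let $B_t^+$ and $G_t^+$ be the values after the reference's crawls in step $t$, and let $B_t^-$ be the total lag at the end of the step. In this step $\Psi$ rises by at most $R_tB_t^+$. The policy then has at least $sR_t$ turns, each with $B\ge B_t^-$ and $G=G_t^+$. Since $\Psi$ starts at 0 and stays nonnegative, (7) gives
$$\mathbb E\sum_tR_tB_t^+\ge\mathbb E\sum_tR_t\left(\frac{2s}{s+1}B_t^--\frac{2s}{s^2-1}G_t^+\right).$$

The total lag removed is at most the total lag added. By (2), this means $\sum_t(B_t^+-B_t^-)\le\sum_t(G_t-G_t^+)$. Rearranging, and using $R\le R_t\le\rho R$ and $2s/(s^2-1)\ge1$, we get
$$\frac{s-1}{s+1}\,\mathbb E\sum_tB_t^-\le\rho\sum_t\left(G_t-G_t^++\frac{2s}{s^2-1}G_t^+\right)\le\frac{2\rho s}{s^2-1}\,\mathrm{OPT}.$$
Finally, $W_t\le G_t+B_{t-1}^-$ with $B_0^-=0$. Summing over $t$ gives the ratio $1+2\rho s/(s-1)^2$.

**Lower bound.** Use $N=2\rho R$ pages of importance 1, with perfect signals. All of them change in step 1, and a uniformly random half change again in step 2. Both steps have bandwidth $N/2$. They are followed by $N$ steps with bandwidth $R$ and no changes.

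An offline schedule first crawls the half that will not change again, and then the other half. It pays $3N/2$ in total.

An online policy refreshes at most $sN/2$ pages in each of the first two steps. In expectation, half of those refreshed in step 1 change again. So the number $X$ of pages still stale after step 2 satisfies $\mathbb EX\ge(1-3s/4)N$. The policy then pays at least $\sum_{r\ge0}(X-rsR)_+\ge X^2/(2sR)$. By Jensen's inequality, its ratio is at least
$$\frac{(1-3s/4)^2N^2}{2sR}\cdot\frac{2}{3N}=\frac{2\rho}{3s}(1-3s/4)^2\ge\frac{\rho}{2}(1-3s/4)^2.\qquad∎$$
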